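\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asp}{Assumption}[section]
\newcommand{\tr}{{\rm tr}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\title{Non-parametric shrinkage mean estimation when the loss depends on the unknown covariance matrix: the exact minimax regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Tong, Cao and Miao showed that the risk of the best linear shrinkage estimator of a high-dimensional mean can be attained from the data, provided that the matrix $Q$ of the quadratic loss is known. They left open the case $Q=\Sigma_p^{-1}$, where $\Sigma_p$ is the unknown covariance matrix. We treat this case under a fourth moment condition, with the eigenvalues of $\Sigma_p$ in $[c_0^{-1},c_0]$ and no restriction on the mean. The oracle risk is uniformly attainable if and only if $p\le n^{1+o(1)}$. If $p=n^{\gamma+o(1)}$, where $\gamma>1$ and $\gamma/(\gamma-1)$ is not an integer, the minimax excess over the oracle risk, among all estimators, converges to
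$$\Big(\frac{c_0-1}{c_0+1}\Big)^{2\lceil\gamma/(\gamma-1)\rceil}.$$
An explicit shrinkage estimator attains this value and is asymptotically never worse than the sample mean. The upper and lower bounds are non-asymptotic, and they also give the limit for a diverging $c_0$.

\textit{Keywords:} High-dimensional data; Invariant loss; Minimax regret; Shrinkage estimator.
\end{abstract}

\section{Introduction}

\noindent
In genomic and financial studies, the number $p$ of recorded variables is often far larger than the number $n$ of samples. The sample mean is then a noisy estimate of the population mean $\mu$, and its error carries over to the classifiers and portfolios built from it. When the variables are correlated, this error is naturally measured by the Mahalanobis distance, that is, by the quadratic loss with matrix $Q=\Sigma_p^{-1}$. For $p>n$ the covariance matrix $\Sigma_p$ cannot be estimated consistently without structural assumptions. An estimator must therefore be tuned to a loss that the statistician cannot evaluate.

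Shrinkage has been the standard remedy for the noise since \citet{js}. For a known $Q$, \citet{wang} constructed a non-parametric estimator whose loss approaches the risk of the best combination of the sample mean and a constant vector. In their conclusion they posed the problem of $Q=\Sigma_p^{-1}$. Later results for non-normal data, such as those of \citet{muandet}, \citet{fathi} and \citet{blanchard}, also concern a known norm. For $Q=\Sigma_p^{-1}$ and normal data, \citet{cw} dominated the sample mean when $p>n$. The work closest to ours is that of \citet{bop}, who attained the oracle when $p/n$ tends to a limit below one. For a limit above one, their consistent coefficients involve $\Sigma_p$ itself, and they note that their feasible version is suboptimal.

In this paper we extend the main theorem of \citet[Theorem 3.2]{wang} to the unknown matrix $Q=\Sigma_p^{-1}$, and we show that the extension cannot be taken further. The oracle is attained, uniformly in $\mu$, whenever $p\le n^{1+o(1)}$. This includes every finite limit of $p/n$. For larger $p$ every estimator has a positive worst-case regret. We find the exact limit of the minimax regret, which jumps at $p\asymp n^2,n^{3/2},n^{4/3},\ldots$. The construction applies to a family of losses that also contains the known $Q$ of \citet{wang}.

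Several of our tools come from the estimation of scalar functionals. \citet{kv} estimated the explained variance in regression by combining a polynomial approximation with unbiased estimators of spectral moments, and we use the same idea. Lower bounds for that problem were proved by \citet{vg} and \citet{kv}. Matching moments, and perturbing the precision matrix under a prior that cancels the determinant in the likelihood, are devices that we adapt from this line of work. Quadratic forms in $\Sigma_p^{-1}$ with $p>n$ are also studied by \citet{hong}. Such results do not determine the regret for the vector $\mu$. For that we need the exact price of an inexact loss matrix, and a matching lower bound that covers estimators of any form.

Section 2 derives shrinkage coefficients for a loss matrix that is known only approximately. Section 3 estimates them and bounds the resulting loss. Section 4 gives the lower bound and the minimax regret, and Section 5 treats other losses. Section 6 concludes, and all proofs are in the Appendix.

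\section{Methodology}

\noindent
We observe
\begin{equation}\label{data}
X_i=\Sigma_p^{1/2}\epsilon_i+\mu,\qquad i=1,\ldots,n,
\end{equation}
where the $\epsilon_i$ are i.i.d.\ vectors in $\mathbb{R}^p$ with mean zero and identity covariance matrix. Their coordinates may be dependent. For a positive definite $Q$, the loss of an estimator $\delta$ is
$$L_Q(\delta)=n(\delta-\mu)'Q(\delta-\mu)/\tr(Q\Sigma_p).$$
The sample mean $\bar X$ has risk one. The scale of $Q$ is immaterial, so we always normalize it by $\tr(Q\Sigma_p)=p$. For $Q=\Sigma_p^{-1}$ this holds automatically, and we write $L$ for $L_Q$. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\preceq$ is the positive semidefinite order.

Let $e=(1,\ldots,1)'$, $u=e/\sqrt p$, $P=I_p-uu'$ and $\theta=\sqrt{n/p}\,P\mu$. Put
$$\pi_1=\frac1n\tr(Q\Sigma_p),\qquad \pi_2=\min_x(\mu-xe)'Q(\mu-xe),$$
and
$$s_n=\pi_2/\pi_1=\min_x(\theta-xu)'Q(\theta-xu).$$
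\citet{wang} showed that the smallest risk of $\alpha\bar X+\beta e$ over non-random $\alpha,\beta$ is $\pi_2/(\pi_1+\pi_2)=s_n/(1+s_n)$. We call this the oracle risk. Their main theorem assumes that $Q$ is known, that the errors have i.i.d.\ coordinates with a finite fourth moment, and that the eigenvalues of $Q$ and $\Sigma_p$ are bounded away from zero and infinity. It provides an estimator $\hat\mu^*$ with
\begin{equation}\label{old}
L_Q(\hat\mu^*)=\frac{\pi_2}{\pi_1+\pi_2}+O_p\Big(\frac1{\sqrt p}+\frac{\sqrt{n\mu'\mu}}p\Big).
\end{equation}

Suppose now that, in place of $Q$, we can only work with a symmetric matrix $R$ such that
\begin{equation}\label{sand}
\kappa^{-1}Q\preceq R\preceq\kappa Q
\end{equation}
for a known $\kappa\ge1$. Let $y_1=\theta'R\theta$, $y_2=\theta'Ru$, $y_3=u'Ru$, and define
\begin{equation}\label{coef}
t=\frac{y_2}{y_3},\qquad \sigma=\Big(y_1-\frac{y_2^2}{y_3}\Big)_+,\qquad
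w=\min\Big\{1,\frac{2\kappa}{(1+\kappa)(1+\kappa\sigma)}\Big\}.
\end{equation}
The vector $h=\theta-tu$ satisfies $h'Ru=0$ and $h'Rh=\sigma$. Our first theorem bounds the price of using $R$.

\begin{thm}\label{thm1}
Under (\ref{sand}), the estimator $(1-w)\bar X+w\,(e'R\mu/e'Re)\,e$ has risk
$$\ell=(1-w)^2+w^2h'Qh,$$
and
$$0\le\ell-\frac{\pi_2}{\pi_1+\pi_2}\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,\qquad
\ell\le1-\frac2{(1+\kappa)(1+\kappa^2s_n)}.$$
\end{thm}

For $\kappa=1$ this estimator is the oracle of \citet{wang}. For $\kappa>1$, the weight $w$ is in general not the weight $1/(1+\sigma)$ obtained by treating $\sigma$ as if it were $s_n$.

\section{Data-driven shrinkage estimators under the invariant loss}

\noindent
In this section and the next, $Q=\Sigma_p^{-1}$. The letter $C$ denotes absolute constants, which may change from line to line. We use the following condition.

\begin{asp}\label{con}
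For some $c_0>1$ and $M\ge3$, all eigenvalues of $\Sigma_p$ lie in $[c_0^{-1},c_0]$, and $E(x'\epsilon_1)^4\le M|x|^4$ for all $x\in\mathbb{R}^p$.
\end{asp}

The moment condition holds if the coordinates of $\epsilon_1$ are independent with fourth moments at most $M$. Thus the model of \citet{wang} is included.

We take for $R$ a polynomial in $\Sigma_p$. For an integer $k\ge1$, let
\begin{equation}\label{rho}
q=\frac{c_0-1}{c_0+1},\qquad \rho_k=q^{2k+2},\qquad \kappa_k=\frac{1+q^{k+1}}{1-q^{k+1}}\le c_0 .
\end{equation}
Let $T_{k+1}$ be the Chebyshev polynomial of degree $k+1$. As in the classical Chebyshev iteration for linear systems, define $g$ by
\begin{equation}\label{poly}
xg(x)=\frac1{1-\rho_k}\Big\{1+\rho_k-2q^{k+1}T_{k+1}\Big(\frac{c_0+c_0^{-1}-2x}{c_0-c_0^{-1}}\Big)\Big\}.
\end{equation}
At $x=0$ the argument of $T_{k+1}$ equals $(q+q^{-1})/2$, so the right side vanishes. Hence $g(x)=\sum_{j=0}^kg_jx^j$ is a polynomial of degree $k$. On $[c_0^{-1},c_0]$ we have $\kappa_k^{-1}\le xg(x)\le\kappa_k$, and the two bounds are attained alternately at $k+2$ points. Therefore $R=g(\Sigma_p)$ satisfies (\ref{sand}) with $\kappa=\kappa_k$, and $\{(\kappa_k-1)/(\kappa_k+1)\}^2=\rho_k$. The eigenvalues of $R$ lie in $[b^{-1},b]$, where $b=c_0^2$.

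To estimate $y_1,y_2,y_3$, assume $n\ge2k+4$ and let $N=\lfloor n/(2k+4)\rfloor$. Form $k+2$ disjoint groups of $2N$ observations. For group $l$, with members $X_{l,i}$ and mean $\bar X_l$, put
$$S_l=\frac1{2N}\sum_{i=1}^N(X_{l,2i}-X_{l,2i-1})(X_{l,2i}-X_{l,2i-1})',\qquad
\hat\theta_l=\sqrt{n/p}\,P\bar X_l .$$
Then $\hat R=g_0I_p+\sum_{j=1}^kg_jS_1\cdots S_j$ is unbiased for $R$. Let
$$Y_1=\hat\theta_{k+1}'\hat R\hat\theta_{k+2},\qquad Y_2=\hat\theta_{k+1}'\hat Ru,\qquad Y_3=\max\{u'\hat Ru,\,b^{-1}\}.$$
Define $\hat t,\hat\sigma,\hat w$ by substituting $Y_j$ for $y_j$ in (\ref{coef}). The proposed estimator is
\begin{equation}\label{est}
\hat\mu_k=\bar X-\sqrt{p/n}\,\min\Big\{1,\frac{3\sqrt b}{|\hat d|}\Big\}\hat d,\qquad
\hat d=\hat w\big(\sqrt{n/p}\,P\bar X-\hat tu\big).
\end{equation}
It has the form $\hat\alpha\bar X+\hat\beta e$, where $\bar X$ is the mean of the whole sample. Given the $g_j$, it takes $O(np)$ operations, because each $S_l$ is only applied to two vectors. The next two theorems bound the errors of the $Y_j$ and of the loss in terms of
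$$\varepsilon_k=(2Mkc_0)^{Ck}\Big\{\frac1p+\frac1n\Big(1+\frac pn\Big)^{k-1}\Big\}^{1/2}.$$

\begin{thm}\label{thm2}
Under Assumption \ref{con}, with $\vartheta=1+|\theta|$,
$$E\big\{\vartheta^{-2}|Y_1-y_1|+\vartheta^{-1}|Y_2-y_2|+|Y_3-y_3|\big\}\le\varepsilon_k .$$
\end{thm}

\begin{thm}\label{thm3}
Let Assumption \ref{con} hold, and let $\ell$ be as in Theorem \ref{thm1} with $R=g(\Sigma_p)$ and $\kappa=\kappa_k$. For every $\mu\in\mathbb{R}^p$ we have $E|L(\hat\mu_k)-\ell|\le\varepsilon_k$. Consequently,
$$E\Big|L(\hat\mu_k)-\frac{\pi_2}{\pi_1+\pi_2}\Big|\le\rho_k+\varepsilon_k,\qquad
EL(\hat\mu_k)\le1-\frac2{(1+\kappa_k)(1+\kappa_k^2s_n)}+\varepsilon_k .$$
\end{thm}

For fixed $k$, $c_0$ and $M$, we have $\varepsilon_k\to0$ when $p\to\infty$ and $p^{k-1}/n^k\to0$. In that case $\hat\mu_k$ is asymptotically no worse than $\bar X$, uniformly in $\mu$, and it is strictly better when $s_n$ is bounded. For $k=1$ this only requires $n,p\to\infty$.

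\section{Optimality of the proposed estimators}

\noindent
Define the minimax regret by
$$\cR_{n,p}=\inf_\delta\sup\Big\{EL(\delta)-\frac{\pi_2}{\pi_1+\pi_2}\Big\}.$$
The infimum is over all measurable functions of the data, which may depend on $c_0$ and $M$. The supremum is over all models (\ref{data}) that satisfy Assumption \ref{con}. The choice $\delta=\bar X$ gives $\cR_{n,p}\le1$. Since $\bar X$ is minimax for $N(\mu,I_p)$ and the oracle risk is at most one, we also have $\cR_{n,p}\ge0$. The next theorem shows that the term $\rho_k$ in Theorem \ref{thm3} is unavoidable, even for normal data and even for a statement in probability such as (\ref{old}).

\begin{thm}\label{thm4}
Let $k\ge1$, $p\ge n+2$ and
$$r_k=(2kc_0)^C\Big(\frac np\Big)^{1/4}+(2kc_0)^{Ck}\Big(\frac{n^{k+1}}{p^k}\Big)^{1/2}.$$
Every estimator $\delta$ satisfies
\begin{align*}
&\sup\Big\{EL(\delta)-\frac{\pi_2}{\pi_1+\pi_2}\Big\}\ge\rho_k-r_k,\\
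&\sup\PP\Big\{L(\delta)\ge\frac{\pi_2}{\pi_1+\pi_2}+\rho_k-r_k\Big\}\ge\frac12-r_k,
\end{align*}
where both suprema are over the normal models that satisfy Assumption \ref{con}.
\end{thm}

Theorems \ref{thm3} and \ref{thm4} together give our main result.

\begin{cor}\label{cor}
Let $M$ be fixed, $n\ge2$ and $p\to\infty$.
\begin{itemize}
\item[(I)] For fixed $c_0$, $\cR_{n,p}\to0$ if and only if $\limsup\log p/\log n\le1$. In that case there is an estimator $\hat\mu$, depending on neither $c_0$ nor $M$, such that $E|L(\hat\mu)-\pi_2/(\pi_1+\pi_2)|\to0$ uniformly under Assumption \ref{con}.
\item[(II)] For fixed $c_0$ and $k\ge1$, if $n^{k+1}/p^k\to0$ and $p^{k-1}/n^k\to0$, then
$$\cR_{n,p}\to\Big(\frac{c_0-1}{c_0+1}\Big)^{2k+2},$$
and $\hat\mu_k$ attains this limit.
\item[(III)] If $c_0\to\infty$, $n\to\infty$ and $\log(p/n)/\log\log n\to\infty$, then
$$\cR_{n,p}=\exp\Big\{-\frac{4\log n}{c_0\log(p/n)}\Big\}+o(1).$$
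\end{itemize}
\end{cor}

If $p=n^{\gamma+o(1)}$ with $\gamma>1$ and $\gamma/(\gamma-1)$ is not an integer, then (II) applies with $k+1=\lceil\gamma/(\gamma-1)\rceil$. For example, let $c_0=3$ and $n\to\infty$. The limit is $1/16$ for $p\gg n^2$, it is $1/64$ for $n^{3/2}\ll p\ll n^2$, and it is $1/256$ for $n^{4/3}\ll p\ll n^{3/2}$. Because the lower bound uses only normal models, knowing that the data are normal would not reduce any of these limits.

\section{An application to other quadratic losses}

\noindent
The same construction covers every $Q$ proportional to $Hf(\Sigma_p)H$. Here $f$ is a known positive continuous function on $[c_0^{-1},c_0]$, and $H$ is a known symmetric matrix with $c_0^{-1}I_p\preceq H^2\preceq c_0I_p$. The only new feature is that the normalization of $Q$ must be estimated.

Let $g$ be any polynomial of degree $k\ge0$ with $\kappa^{-1/2}\le g/f\le\kappa^{1/2}$ on $[c_0^{-1},c_0]$. Put
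$$R_0=Hg(\Sigma_p)H,\qquad \omega=\tr(R_0\Sigma_p)/p,\qquad R=R_0/\omega.$$
Then (\ref{sand}) holds. Choose $b$, depending only on $c_0,f,g,\kappa$, such that $\kappa$, $\omega$ and the eigenvalues of $\Sigma_p$, $Q$ and $R$ all lie in $[b^{-1},b]$. Let
$$\hat R_0=H\Big(g_0I_p+\sum_{j=1}^kg_jS_1\cdots S_j\Big)H,\qquad
\hat\omega=\max\{\tr(\hat R_0S_{k+1})/p,\,b^{-1}\},$$
and let $\hat\mu_g$ be the estimator (\ref{est}) computed with $\hat R=\hat R_0/\hat\omega$.

\begin{thm}\label{thm5}
Let Assumption \ref{con} hold and let $n\ge2k+4$. For every $\mu\in\mathbb{R}^p$,
$$E\Big|L_Q(\hat\mu_g)-\frac{\pi_2}{\pi_1+\pi_2}\Big|\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2
+C'\Big\{\frac1p+\frac1n\Big(1+\frac pn\Big)^{(k-1)_+}\Big\}^{1/2},$$
where $C'$ depends only on $c_0,M,f,g,\kappa$. If $k=0$ and the coordinates of $\epsilon_1$ are independent, the last term can be replaced by $C'p^{-1/2}$.
\end{thm}

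A known $Q$ corresponds to $f=g=1$ and $\kappa=1$. For $n\ge4$, the estimator $\hat\mu_g$ then satisfies (\ref{old}) in mean and without the term $\sqrt{n\mu'\mu}/p$. For a general $f$, the Weierstrass theorem allows $\kappa$ to be arbitrarily close to one. Letting $\kappa\downarrow1$ slowly enough, we attain the oracle uniformly whenever $p\to\infty$ and $p\le n^{1+o(1)}$.

\section{Conclusion}

\noindent
We have determined what it costs not to know the loss matrix $\Sigma_p^{-1}$ in shrinkage estimation of a mean. The cost vanishes exactly when $p\le n^{1+o(1)}$. Beyond that range it is an explicit power of $(c_0-1)/(c_0+1)$, and a linear shrinkage estimator attains it among all estimators.

Some questions remain. At a transition point $p\asymp n^{1+1/k}$, our bounds only place the limit points of $\cR_{n,p}$ in $[\rho_{k+1},\rho_k]$. The estimator in Corollary \ref{cor}(II) uses the value of $c_0$. The remainders $\varepsilon_k$ and $r_k$ have not been optimized, and we have not studied the estimators numerically.

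\section*{Appendix: Proofs of the Theorems}

\noindent
We write $\Sigma=\Sigma_p$ and $s=s_n$.

\subsection*{A.1. Proof of Theorem \ref{thm1}}

\noindent
Let $\xi=\sqrt{n/p}\,(\bar X-\mu)$, so that $E\xi=0$, $E\xi\xi'=\Sigma/p$ and $E\xi'Q\xi=1$. The error of the estimator, multiplied by $\sqrt{n/p}$, is $(1-w)\xi-wh$. This gives the formula for $\ell$. Since $h'Qh\ge s$, we have $\ell\ge(1-w)^2+w^2s\ge s/(1+s)$. If $\theta=0$, then $w=1$ and $\ell=s=0$, and all claims hold. So assume $\theta\ne0$.

As in the proof of the Kantorovich inequality, the matrix $A=R^{-1/2}QR^{-1/2}$ has eigenvalues in $[\kappa^{-1},\kappa]$, and therefore $A+A^{-1}\preceq(\kappa+\kappa^{-1})I_p$. Let $h_*=\theta-x_*u$ attain the minimum that defines $s$. Because $h'Ru=0$, we have $\sigma=h'Rh_*$. The Cauchy--Schwarz inequality gives $\sigma^2\le s\,h'RQ^{-1}Rh$. Applying the matrix inequality to the vector $R^{1/2}h$, we obtain
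$$h'Qh+\sigma^2/s\le(\kappa+\kappa^{-1})\sigma .$$
Put $z=w\sigma$. Since $z^2(1+s)/s+s/(1+s)\ge2z$,
\begin{align*}
\ell-\frac s{1+s}&\le(1-w)^2+(\kappa+\kappa^{-1})wz+z^2-2z\\
&=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2+\Big(w+\kappa z-\frac{2\kappa}{1+\kappa}\Big)\Big(w+\frac z\kappa-\frac2{1+\kappa}\Big).
\end{align*}
If $w<1$, the first factor of the product is zero. If $w=1$, the first factor is non-positive and the second is non-negative. This proves the first upper bound.

Finally, $h'Qh\le\kappa\sigma$ and $\sigma\le\kappa s$. Hence $w\ge1/(1+\kappa\sigma)\ge1/(1+\kappa^2s)$, and
$$1-\ell=w\{2-w(1+h'Qh)\}\ge w\Big(2-\frac{2\kappa}{1+\kappa}\Big)\ge\frac2{(1+\kappa)(1+\kappa^2s)}.$$

\subsection*{A.2. Proof of Theorem \ref{thm2}}

\noindent
Each $S_l$ is an average of $N$ independent copies of $ZZ'$, where $Z=(X_1-X_2)/\sqrt2$. We have
$$E(x'Z)^4\le\frac{2M+6}4(x'\Sigma x)^2\le Mc_0^2|x|^4.$$
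For non-random $x,y$ it follows that
$$E\{x'(S_l-\Sigma)y\}^2\le\frac{Mc_0^2}N|x|^2|y|^2,\qquad
E|S_ly|^2\le c_0^2\Big(1+\frac{Mp}N\Big)|y|^2 .$$
The second bound is obtained by summing the first over an orthonormal basis of vectors $x$. Now write
$$S_1\cdots S_j-\Sigma^j=\sum_{l=1}^j\Sigma^{l-1}(S_l-\Sigma)S_{l+1}\cdots S_j .$$
The $S_l$ are independent, so the two bounds can be applied to one factor at a time. This yields
\begin{equation}\label{bil}
E|x'(\hat R-R)y|\le\varepsilon|x||y|,\qquad
\varepsilon=k\sum_{j=1}^k|g_j|c_0^j\,\Big\{\frac MN\Big(1+\frac{Mp}N\Big)^{k-1}\Big\}^{1/2}.
\end{equation}

Since $N\ge n/(4k+8)$, the vector $\hat\theta_l$ has mean $\theta$ and covariance matrix at most $(2k+4)c_0I_p/p$. In particular, $E|\hat\theta_l|^2\le(2k+4)c_0\vartheta^2$. We have
$$Y_1-y_1=\hat\theta_{k+1}'(\hat R-R)\hat\theta_{k+2}+(\hat\theta_{k+1}-\theta)'R\hat\theta_{k+2}+\theta'R(\hat\theta_{k+2}-\theta),$$
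and $\hat R,\hat\theta_{k+1},\hat\theta_{k+2}$ are independent. Therefore
\begin{equation}\label{ybound}
\vartheta^{-2}E|Y_1-y_1|\le(2k+4)c_0\big(\varepsilon+2\|R\|/\sqrt p\big).
\end{equation}
Replacing one or both of the $\hat\theta_l$ by $u$ gives the same bound for $\vartheta^{-1}E|Y_2-y_2|$ and $E|Y_3-y_3|$. The truncation in $Y_3$ does not increase the error, because $y_3\ge b^{-1}$.

It remains to bound the coefficients. By (\ref{poly}),
$$xg(x)=\frac{1+\rho_k}{1-\rho_k}\Big\{1-\prod_{l=1}^{k+1}\Big(1-\frac x{z_l}\Big)\Big\},$$
where $z_l\in(c_0^{-1},c_0)$ are the zeros of the shifted Chebyshev polynomial. As $(1+\rho_k)/(1-\rho_k)\le c_0$, we get $\sum_j|g_j|c_0^j\le(1+c_0^2)^{k+1}$. Substituting this into (\ref{bil}) and (\ref{ybound}) proves the theorem.

\subsection*{A.3. Proof of Theorem \ref{thm3}}

\noindent
We argue for a general $Q$. We use only (\ref{sand}), the bound $Y_3\ge b^{-1}$, and the fact that $\kappa$ and the eigenvalues of $\Sigma,Q,R$ lie in $[b^{-1},b]$. In this proof $K$ denotes positive non-random quantities bounded by $(2b)^C$. With $\xi$ as in A.1, let
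$$\cE=\frac{|Y_1-y_1|}{\vartheta^2}+\frac{|Y_2-y_2|}\vartheta+|Y_3-y_3|+|\xi'Q\xi-1|+|u'\xi|+w|h'Q\xi| .$$
We claim that, for every sample,
\begin{equation}\label{path}
|L_Q(\hat\mu_k)-\ell|\le K\cE .
\end{equation}

Since $\theta'u=0$, we have $|\theta|^2\le|h|^2\le b\sigma$. Also $w\le2/(1+\sigma)$. Hence
$$\vartheta^2\le2b(1+\sigma),\qquad w|h|\le\sqrt b,\qquad w\vartheta\le4b,\qquad |y_2|\le b\vartheta .$$
If $\cE\le1$, these bounds and $\min(Y_3,y_3)\ge b^{-1}$ give
$$|\hat t-t|\le K\vartheta\cE,\qquad \kappa|\hat\sigma-\sigma|\le K\vartheta^2\cE\le K(1+\kappa\sigma)\cE .$$
Thus there is $K_0\in[1,(2b)^C]$ such that $\cE\le1/K_0$ implies $|\hat w-w|\le Kw\cE$ and $\hat w\le2w$.

Suppose first that $\cE\le1/K_0$, and let $d=w(h+P\xi)$. Then $|\xi|^2\le2b$, so $|d|\le3\sqrt b$. Moreover,
$$|\hat d-d|=|(\hat w-w)(h+P\xi)-\hat w(\hat t-t)u|\le K\cE .$$
The truncation in (\ref{est}) projects $\hat d$ onto a ball that contains $d$, so it does not increase the distance to $d$. Since $\xi-d=(1-w)\xi-wh+w(u'\xi)u$, we obtain
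$$\sqrt{n/p}\,(\hat\mu_k-\mu)=(1-w)\xi-wh+r,\qquad |r|\le K\cE .$$
Expanding the quadratic form gives (\ref{path}).

If instead $\cE>1/K_0$, then $L_Q(\hat\mu_k)\le2\xi'Q\xi+18b^2\le K(1+\cE)$ and $0\le\ell\le1$. So (\ref{path}) holds again.

We now take expectations. The first three terms of $\cE$ are bounded by Theorem \ref{thm2}. Next, $E(u'\xi)^2\le b/p$ and $E(wh'Q\xi)^2\le b^4/p$. With $A=\Sigma^{1/2}Q\Sigma^{1/2}$,
\begin{equation}\label{var}
\Var(\xi'Q\xi)=\frac{\Var(\epsilon_1'A\epsilon_1)+2(n-1)\tr(A^2)}{np^2}\le b^4\Big(\frac Mn+\frac2p\Big),
\end{equation}
because $E|\epsilon_1|^4\le Mp^2$. As $b=c_0^2$, we conclude that $E|L(\hat\mu_k)-\ell|\le\varepsilon_k$. The other two claims follow from Theorem \ref{thm1}.

\subsection*{A.4. Proof of Theorem \ref{thm4}}

\noindent
We construct two priors under which the pair formed by the mean and the data has almost the same law. They give opposite signs to $\mu'\Sigma^{-1}e$, and no estimate will be good for both losses.

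Rescaling the data and the estimator changes neither $L$ nor $s$. We may therefore replace the interval $[c_0^{-1},c_0]$ by $[c_0^{-2},1]$. Put
$$D=(k+2)c_0^2n,\qquad \eta=(D/p)^{1/4}.$$
In this proof $K$ denotes positive non-random quantities bounded by $(2kc_0)^C$. Both suprema in the theorem are non-negative, so the claims are trivial if $r_k\ge1$. By enlarging the constant in $r_k$, we may thus assume that $\eta\le1/2$, and that $K\eta\le1/2$ for each $K$ below. In particular $p\ge k+2$.

Define $c_1\in(1,c_0)$ by $c_1^2-1=(c_0^2-1)/(1+\eta)^2$. Let $\rho$ and $\kappa$ be the quantities $\rho_k$ and $\kappa_k$ of (\ref{rho}) with $c_1$ in place of $c_0$. Since $c_0-c_1\le c_0\eta$, we have $|\rho-\rho_k|\le K\eta$.

\medskip\noindent
\textit{Step 1: two matrices of order $k+2$.}
Rescale the polynomial (\ref{poly}) belonging to $c_1$. This gives a polynomial $\tilde g$ of degree $k$ and points $x_0<\cdots<x_{k+1}$ in $[c_1^{-2},1]$ at which $x\tilde g(x)$ equals $\kappa^{-1}$ and $\kappa$ alternately. The divided difference weights $\prod_{l\ne j}(x_j-x_l)^{-1}$ alternate in sign and annihilate all polynomials of degree at most $k$. After normalization, their positive and negative parts give probability measures $\nu_1,\nu_2$ with disjoint supports and equal moments up to order $k$. We label them so that $x\tilde g(x)=\kappa^{-1}$ on the support of $\nu_1$.

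Let $\lambda_i=\int x^{-1}d\nu_i\in[1,c_0^2]$. The equality $\int\tilde g\,d\nu_1=\int\tilde g\,d\nu_2$ says that $\lambda_1=\kappa^2\lambda_2$. Put $\lambda=(\lambda_1+\lambda_2)/2$ and $a=(\lambda_1\lambda_2)^{-1/4}\in[c_0^{-1},1]$. Then
\begin{equation}\label{scale}
a^2\lambda=\frac{\kappa+\kappa^{-1}}2=\frac{1+\rho}{1-\rho},\qquad
\frac{a^2\lambda_1\lambda_2}\lambda=\frac{1-\rho}{1+\rho}.
\end{equation}

The vectors $b_i=(\nu_i\{x_j\}^{1/2})_{j=0}^{k+1}$, $i=1,2$, are orthonormal. Complete $(b_1+b_2)/\sqrt2$ and $(b_1-b_2)/\sqrt2$ to an orthonormal basis, and let $\Gamma_+$ be the matrix of $\diag(x_0,\ldots,x_{k+1})$ in this basis. Let $\Gamma_-=J\Gamma_+J$, where $J=\diag(1,-1,1,\ldots,1)$. Write $[\,\cdot\,]$ for the upper left $2\times2$ block of a matrix. For any function $\phi$,
\begin{equation}\label{block}
[\phi(\Gamma_\pm)]=\frac12\begin{pmatrix}\phi_1+\phi_2&\pm(\phi_1-\phi_2)\\ \pm(\phi_1-\phi_2)&\phi_1+\phi_2\end{pmatrix},\qquad \phi_i=\int\phi\,d\nu_i .
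\end{equation}
Finally let $B_\pm=\Gamma_\pm^{-1}-I$, so that $0\preceq B_\pm\preceq(c_1^2-1)I$.

\medskip\noindent
\textit{Step 2: the priors.}
We first define a reference law $\PP_0$. Draw $\theta\sim N(0,a^2P/p)$, and set $v=\theta/|\theta|$ and $V=(v,u)$. Given $\theta$, let $U$ be a $p\times k$ matrix with independent $N(0,(I_p-VV')/p)$ columns, and set $F=(V,U)$. Independently of these, let $Z=(Z_1,\ldots,Z_n)$ be a $p\times n$ standard normal matrix. Put $\mu=\sqrt{p/n}\,\theta$ and $X_i=\mu+Z_i$.

Define probability laws $\PP_\pm$, with expectations $E_\pm$, by
$$\frac{d\PP_\pm}{d\PP_0}\propto\exp\Big\{-\frac12\sum_{i=1}^nZ_i'FB_\pm F'Z_i\Big\}.$$
Under $\PP_\pm$ and given $(\theta,U)$, the $X_i$ are i.i.d.\ $N(\mu,\Sigma)$ with
\begin{equation}\label{prec}
\Sigma^{-1}=I_p+FB_\pm F'.
\end{equation}
The exponential is at most one. Since $E_0F'F\preceq I$, Jensen's inequality shows that its $\PP_0$-mean is at least $\exp\{-n\,\tr(B_\pm)/2\}\ge\exp(-D)$. Hence $\PP_\pm\le\exp(D)\,\PP_0$.

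Call a random variable $W\ge0$ \emph{small} if
$$\PP_0\big(W>C\sqrt{D/p}+x\big)\le2\exp(-px^2/2)\quad\text{for all }x\ge0.$$
Replacing $x$ by $x+\sqrt{2D/p}$ shows that the same bound holds under $\PP_\pm$ with a larger $C$. Therefore a small $W$ satisfies
\begin{equation}\label{small}
E_\pm W^j\le(CjD/p)^{j/2}\quad(j\ge1),\qquad \PP_\pm(W>\eta)\le C\eta .
\end{equation}
We will use the following bound of \citet[Theorem II.13]{ds}. For $m\ge l$, all singular values of an $m\times l$ standard normal matrix are within $\sqrt l+x$ of $\sqrt m$ with probability at least $1-2\exp(-x^2/2)$. The case $l=1$ covers norms of normal vectors.

\medskip\noindent
\textit{Step 3: the laws of $(\theta,Z)$ are close.}
Let ${\rm TV}$ be the total variation distance between the laws of $(\theta,Z)$ under $\PP_+$ and $\PP_-$. We show that
\begin{equation}\label{tv}
{\rm TV}\le(2kc_0)^{Ck}(n^{k+1}/p^k)^{1/2}.
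\end{equation}
Complete $V$ measurably to an orthogonal matrix $(V,V_\perp)$. Write the singular value decomposition of $G=V_\perp'Z$ as $G=\sqrt p\sum_{i=1}^n\gamma_if_io_i'$, where the $f_i$ are orthonormal and the $o_i$ form an orthonormal basis of $\mathbb{R}^n$. The variable $W_1=\max_i|\gamma_i-1|$ is small. Put
$$\zeta_i=F'Zo_i=\begin{pmatrix}V'Zo_i\\ \sqrt p\,\gamma_iU'V_\perp f_i\end{pmatrix}.$$
The density $d\PP_\pm/d\PP_0$ is proportional to $\exp(-\sum_i\zeta_i'B_\pm\zeta_i/2)$. Under $\PP_0$ and given $(\theta,G)$, the $\zeta_i$ are independent $N(0,\diag(I_2,\gamma_i^2I_k))$ vectors. These laws are invariant under $J$, and $B_-=JB_+J$. Hence $(\theta,G)$ has the same law under $\PP_+$ and $\PP_-$.

Under $\PP_\pm$ and given $(\theta,G)$, the $\zeta_i$ are independent centered normal vectors with precision matrices
$$\diag(I_2,\gamma_i^{-2}I_k)+B_\pm=\Gamma_\pm^{-1}+\tau_iI-\tau_i\diag(I_2,0),\qquad \tau_i=\gamma_i^{-2}-1>-1 .$$
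Taking the Schur complement, we find that $V'Zo_i$ has precision matrix
$$\Lambda_\pm=[\phi(\Gamma_\pm)]^{-1}-\tau_iI_2,\qquad \phi(x)=\frac x{1+\tau_ix}.$$
Moreover $\Lambda_\pm\succeq I_2$, because $B_\pm\succeq0$.

Suppose that $W_1\le1/8$, so that $|\tau_i|\le3W_1\le1/2$. We have
$$\phi(x)=\sum_{j=1}^k(-\tau_i)^{j-1}x^j+\frac{(-\tau_i)^kx^{k+1}}{1+\tau_ix}.$$
The equality of moments gives $|\phi_1-\phi_2|\le2|\tau_i|^k$. Also $\phi_1,\phi_2\ge c_0^{-2}/2$. By (\ref{block}),
$$\|\Lambda_+-\Lambda_-\|=|\phi_1^{-1}-\phi_2^{-1}|\le8c_0^4(3W_1)^k .$$
The sum of the two Kullback--Leibler divergences between $N(0,\Lambda_+^{-1})$ and $N(0,\Lambda_-^{-1})$ is
$$\tfrac12\tr\{(\Lambda_+-\Lambda_-)\Lambda_-^{-1}(\Lambda_+-\Lambda_-)\Lambda_+^{-1}\}\le\|\Lambda_+-\Lambda_-\|^2.$$
Given $(\theta,G)$, the $n$ vectors $V'Zo_i$ determine $Z$. By Pinsker's inequality, the total variation distance between the two conditional laws of $Z$ is at most $8c_0^4\sqrt n\,(8W_1)^k$. This bound is trivially true when $W_1>1/8$. Taking its expectation and using (\ref{small}) proves (\ref{tv}).

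\medskip\noindent
\textit{Step 4: the loss of an arbitrary estimator.}
Let $\tilde\delta=\sqrt{n/p}\,\delta$ and $\Delta=\tilde\delta-\theta$. Let $y=\sqrt{n/p}\,P\bar X$ and $\psi=\theta-a^2y/(1+a^2)$. Under $\PP_0$ we have $y\sim N(0,(1+a^2)P/p)$. The vector $\psi$ and the data are jointly normal and uncorrelated, hence independent, and $\psi$ is centered with covariance matrix at most $I_p/p$. Given $(\theta,Z)$, the vector $U'\Delta$ is centered normal with covariance matrix at most $|\Delta|^2I_k/p$. It follows that the variables
\begin{gather*}
W_2=(\|U\|-1)_+,\qquad W_3=\Big|\frac{|\theta|}a-1\Big|,\qquad W_4=\frac{|U'\Delta|}{|\Delta|},\\
W_5=\Big|\frac{|y|}{\sqrt{1+a^2}}-1\Big|,\qquad W_6=\frac{|\psi'\tilde\delta|}{|\tilde\delta|}
\end{gather*}
are all small, where $0/0=0$. Define the events
$$\mathcal A=\{W_2,W_3\le\eta\},\qquad \mathcal G=\{W_2,\ldots,W_6\le\eta\}\subset\mathcal A.$$
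The event $\mathcal A$ depends only on $(\theta,U)$, and $\PP_\pm(\mathcal G)\ge1-C\eta$ by (\ref{small}).

Since $V'U=0$, on $\mathcal A$ we have $\|F\|\le1+\eta$. By (\ref{prec}) and the choice of $c_1$, the eigenvalues of $\Sigma$ then lie in $[c_0^{-2},1]$. Also $V'\Sigma^{-1}V=[\Gamma_\pm^{-1}]$, so (\ref{block}) gives $s=|\theta|^2\lambda_1\lambda_2/\lambda$ for both signs. By (\ref{scale}),
\begin{equation}\label{orc}
\frac s{1+s}\le\frac{1-\rho}2+K\eta\quad\text{on }\mathcal A .
\end{equation}

Let $L_\pm=|\Delta|^2+\Delta'V[B_\pm]V'\Delta$. These are functions of $(\theta,Z)$, and $L_\pm\ge|\Delta|^2$. On $\mathcal G$, the loss for the matrix (\ref{prec}) satisfies
\begin{equation}\label{red}
L(\delta)=|\Delta|^2+\Delta'FB_\pm F'\Delta\ge L_\pm-2c_0^2\eta|\Delta|^2\ge(1-K\eta)L_\pm .
\end{equation}
By (\ref{block}), $[B_+]+[B_-]=2(\lambda-1)I_2$. Put $\chi=(v'\tilde\delta)^2/|\tilde\delta|^2$. Minimizing over all scalar multiples of $\tilde\delta$ gives
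\begin{equation}\label{angle}
\frac{L_++L_-}2\ge|\tilde\delta-\theta|^2+(\lambda-1)(v'\tilde\delta-|\theta|)^2
\ge|\theta|^2\frac{\lambda(1-\chi)}{1+(\lambda-1)\chi}.
\end{equation}
On $\mathcal G$ we have $|\theta|\ge a(1-\eta)$ and
$$|\theta|\sqrt\chi\le\frac{a^2|y|}{1+a^2}+W_6\le\frac{a^2(1+\eta)}{\sqrt{1+a^2}}+\eta .$$
Hence $\chi\le a^2/(1+a^2)+K\eta$. The last fraction in (\ref{angle}) is decreasing in $\chi$, with derivative at most $\lambda^2$ in absolute value. By (\ref{scale}),
\begin{equation}\label{avg}
\frac{L_++L_-}2\ge\frac{a^2\lambda}{1+a^2\lambda}-K\eta=\frac{1+\rho}2-K\eta\quad\text{on }\mathcal G .
\end{equation}

\medskip\noindent
\textit{Step 5: conclusion.}
Let $m_\pm=\min(L_\pm,2)$. By (\ref{red}) and (\ref{avg}), on $\mathcal G$ we have $L(\delta)\ge m_\pm-K\eta$ and $m_++m_-\ge1+\rho-K\eta$. Let $\mathcal S\ge0$ be the first supremum in the theorem. Conditioning on $(\theta,U)$ and using (\ref{orc}), we get for each sign
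$$\mathcal S\ge E_\pm\Big[1_{\mathcal A}\Big\{L(\delta)-\frac s{1+s}\Big\}\Big]\ge E_\pm m_\pm-\frac{1-\rho}2-K\eta .$$
Since $m_-\in[0,2]$ is a function of $(\theta,Z)$, we have $E_-m_-\ge E_+m_--2\,{\rm TV}$. Averaging over the two signs gives $\mathcal S\ge\rho-K\eta-{\rm TV}$. With (\ref{tv}) and $|\rho-\rho_k|\le K\eta$, this proves the first claim.

For the second claim, the events $\mathcal B_\pm=\{m_\pm\ge(1+\rho)/2-K\eta\}$ depend only on $(\theta,Z)$, and their union contains $\mathcal G$. Thus $\PP_+(\mathcal B_+)+\PP_-(\mathcal B_-)\ge1-C\eta-{\rm TV}$. For one of the signs, therefore, $\PP_\pm(\mathcal B_\pm\cap\mathcal G)\ge1/2-C\eta-{\rm TV}$. On this event $\mathcal A$ holds and $L(\delta)-s/(1+s)\ge\rho_k-K\eta$. Conditioning on $(\theta,U)$ finishes the proof.

\subsection*{A.5. Proof of Corollary \ref{cor}}

\noindent
Part (II) follows from $\rho_k-r_k\le\cR_{n,p}\le\rho_k+\varepsilon_k$, since both remainders tend to zero.

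For (I), suppose that $\limsup\log p/\log n\le1$, and let $m=\min(n,p)$. Then $m\to\infty$ and $\log(2+p/n)=o(\log m)$. Use the estimator (\ref{est}) with
$$k=\big\lfloor\{\log m/\log(2+p/n)\}^{1/2}\big\rfloor$$
and with $1+\sqrt k$ in place of $c_0$. Since $k\to\infty$, Assumption \ref{con} eventually holds with this constant, and $\rho_k=(1+2/\sqrt k)^{-2k-2}\to0$. We have $k=O(\sqrt{\log m})$ and $(1+p/n)^k\le m^{1/k}$. Hence $\varepsilon_k\le m^{-1/2+o(1)}$, and Theorem \ref{thm3} gives the uniform convergence.

Conversely, suppose that $p\ge n^{1+x}$ along a subsequence, for some $x>0$. For a fixed $k>1/x$ we have $r_k\to0$ along this subsequence. So $\limsup\cR_{n,p}\ge\rho_k>0$.

For (III), let $k_*=\log n/\log(p/n)$, so that $k_*=o(\log n/\log\log n)$. Assume first that $c_0\le\log n$. Fix $x\in(0,1)$ and let $k_\pm=\lfloor(1\pm x)k_*\rfloor+1$. Then $\log(2Mk_\pm c_0)=O(\log\log n)=o(\log(p/n))$. It follows that
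$$\varepsilon_{k_-}\le n^{-x/2+o(1)},\qquad r_{k_+}\le(n/p)^{1/4-o(1)}+n^{-x/2+o(1)}.$$
Thus $\rho_{k_+}-o(1)\le\cR_{n,p}\le\rho_{k_-}+o(1)$. Since $\log q=-(2+o(1))/c_0$, we have $\rho_{k_\pm}=\exp\{-4(1\pm x)k_*/c_0\}+o(1)$. The claim follows on letting $x\to0$, because $\exp\{-(1\pm x)z\}\to\exp(-z)$ uniformly in $z\ge0$.

If $c_0\ge\log n$, the claimed expression tends to one. So does $\cR_{n,p}$, because it is at most one, is non-decreasing in $c_0$, and tends to one for $c_0=\log n$. A general sequence splits into subsequences of these two kinds.

\subsection*{A.6. Proof of Theorem \ref{thm5}}

\noindent
Inequality (\ref{path}) applies to $\hat\mu_g$. By Theorem \ref{thm1}, it is therefore enough to bound $E\cE$. Let $Y_j^0$ and $y_j^0$ be the three bilinear forms computed from $\hat R_0$ and $R_0$, without truncation. Then
$$|Y_j-y_j|\le b|Y_j^0-y_j^0|+b^2|y_j^0|\,|\hat\omega-\omega|,\qquad |y_j^0|\le C'\vartheta^{3-j}.$$
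The bound (\ref{bil}) holds for any polynomial, and it holds for $\hat R_0-R_0$ with an extra factor $c_0$. The proof of (\ref{ybound}) then gives $E|Y_j^0-y_j^0|\le C'\vartheta^{3-j}(\varepsilon+p^{-1/2})$.

The matrix $S_{k+1}$ is independent of $\hat R_0$. With $Z$ as in A.2,
$$E|\hat\omega-\omega|\le\frac{c_0\varepsilon E|Z|^2}p+\Big\{\frac{\Var(Z'R_0Z)}{Np^2}\Big\}^{1/2}\le C'(\varepsilon+n^{-1/2}).$$
Together with the bounds at the end of A.3, this gives $E\cE\le C'(\varepsilon+n^{-1/2}+p^{-1/2})$, which proves the first claim.

If $k=0$, then $\varepsilon=0$. If the coordinates of $\epsilon_1$ are independent, then for every symmetric $A=(a_{ij})$,
$$\Var(\epsilon_1'A\epsilon_1)=2\tr(A^2)+\sum_j(E\epsilon_{1j}^4-3)a_{jj}^2\le M\tr(A^2),$$
and the same bound holds for $(\epsilon_1-\epsilon_2)/\sqrt2$. So $\Var(Z'R_0Z)\le C'p$, and the variance in (\ref{var}) is at most $C'/p$. Hence $E\cE\le C'p^{-1/2}$, which proves the second claim.

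\end{document}
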